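\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\calclayout
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\usepackage[pdfborder={0 0 0}]{hyperref}

\begin{document}
\title{On Spurious Potentials for the Martingale Schr\"odinger Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a martingale coupling whose density is given by Schr\"odinger potentials, not necessarily integrable, solves the entropic martingale transport problem. On the real line, for a nonnegative cost $c$ and a finite optimal value, it does so if $c$ is square-integrable under the product of the marginals. More generally, its optimality gap is at most four times the weak-$L^2$ tail of $c$. Examples show that this bound is sharp up to a constant factor, and that no $L^p$ with $p<2$ suffices. In the plane, optimality can fail for $c=0$: we construct compactly supported marginals whose martingale Schr\"odinger bridge has integrable potentials, while other potentials give martingale couplings of arbitrarily large entropy.
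\end{abstract}

\maketitle

\section{Introduction}

Potentials play two roles in entropic optimal transport (EOT): they describe the optimizer, and they certify it. Let $\mu,\nu$ be probability measures, let $c\ge0$ be a real-valued cost function, and suppose that
\begin{align}\label{eq:J}
J(\pi):=\int c\,d\pi+H(\pi|\mu\otimes\nu)
\end{align}
is finite for some coupling $\pi$ of $\mu$ and $\nu$, where $H$ is relative entropy. Then the minimizing coupling has a density $e^{f(x)+g(y)-c(x,y)}$, and any coupling with such a density is the minimizer. The second statement needs no integrability of $f$ and $g$; see \cite{Nutz}. One may therefore look for potentials by any method and stop as soon as the marginals match.

The martingale Schr\"odinger bridge problem, which goes back to \cite{HL}, is to minimize $J$ over the set $\cM(\mu,\nu)$ of martingale couplings. The natural candidates are now the martingale couplings with
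\begin{align}\label{eq:gibbs}
\frac{d\pi}{d(\mu\otimes\nu)}(x,y)=e^{f(x)+g(y)-h(x)\cdot(y-x)-c(x,y)},
\end{align}
which we call \emph{Gibbs couplings}. For $c=0$ on the real line, under a feasibility condition and a condition at the endpoints of the supports, Nutz and Wiesel \cite{NW} characterize the optimizer by \eqref{eq:gibbs} with \emph{integrable} potentials. They point out in \cite[Remark~2.6]{NW} that this is weaker than the statement in EOT, whose proof does not carry over. We determine how far their characterization can be improved in this direction.

On the line, the answer is governed by
\[
\tau(c):=\limsup_{r\to\infty}\; r\,\big[(\mu\otimes\nu)(c>r)\big]^{1/2}.
\]
For arbitrary marginals with first moments such that the problem has a finite value, we show that every Gibbs coupling $\pi$ satisfies
\begin{align}\label{eq:introbound}
J(\pi)-\inf_{\cM(\mu,\nu)}J\le 4\tau(c)
\end{align}
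(Theorem~\ref{thm:verif}). Thus \eqref{eq:gibbs} certifies optimality when $c\in L^2(\mu\otimes\nu)$. We then prove a matching lower bound (Theorem~\ref{thm:line}): for every prescribed value of $\tau(c)\in(0,\infty)$, there is an example where the left side of \eqref{eq:introbound} is finite and at least $\tau(c)/12$. The costs in these examples belong to $L^p(\mu\otimes\nu)$ for all $p<2$, so they lie well inside the usual setting of EOT. Under the endpoint condition of \cite{NW}, the critical exponent drops from $2$ to $1$, and this is sharp as well.

In the plane, no smallness of the cost helps. For $c=0$, we construct one pair of compactly supported marginals such that the optimizer has integrable potentials, and yet every sufficiently large number is the entropy of a Gibbs coupling (Theorem~\ref{thm:plane}).

Much of the earlier work concerns the existence of potentials; see \cite{NW,NWZ,CCRW} on the line and \cite{CMS,KRW,CXZ} in higher dimension. The overview in \cite[Section~1.1]{BBBL} lists \eqref{eq:gibbs} as a characterization of the bridge in $\R^d$, leaving the integrability conditions implicit. Theorem~\ref{thm:plane} shows that such conditions are needed even when the dual problem is attained.

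The work closest to ours is by Beiglb\"ock, Hasenbichler and Pammer \cite{BHP}. They discovered that in dimension $d\ge2$, the Jensen gap of a non-integrable convex function can depend on the martingale coupling, and deduced that a Bass martingale need not solve the martingale Benamou--Brenier problem. Their example uses a chain of atoms on dyadic scales, each with two barycentric decompositions. Our examples use a chain of the same kind, and the planar one rests on the phenomenon they found. Apart from treating the entropic problem, Theorem~\ref{thm:plane} adds that the optimality gap is unbounded for fixed marginals, although the optimizer has integrable potentials.

On the line, Jensen gaps of convex functions do not depend on the coupling \cite{BJ,BNT}, and every Bass martingale is optimal (see \cite{BHP}). The former fact underlies the treatment of non-integrable dual variables through concave moderators in \cite{BNT}. In a related direction, \cite{Griessler} proves a sufficient condition for optimality in unregularized martingale transport when the cost is upper semicontinuous and bounded above by a sum of integrable functions of $x$ and of $y$. A cost in $L^2(\mu\otimes\nu)$ need not admit such a bound. Our proof of \eqref{eq:introbound} uses affine functions that support $-g$ only up to an error in $L^1(\nu)$. To our knowledge, the bound, the exponent $2$ and the counterexamples on the line are new.

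Section~\ref{se:main} states the results and Section~\ref{se:proofs} contains their proofs. Section~\ref{se:closing} closes with a consequence and an example for the unregularized problem.

\section{Main Results}\label{se:main}

Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments and write $P:=\mu\otimes\nu$. A coupling $\pi=\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ belongs to $\cM(\mu,\nu)$ if $\pi_x$ has mean $x$ for $\mu$-a.e.\ $x$. Given a Borel cost $c:\R^d\times\R^d\to[0,\infty)$, we define $J$ by \eqref{eq:J} and set
\[
V:=\inf_{\pi\in\cM(\mu,\nu)}J(\pi).
\]
If $V<\infty$, there is a unique minimizer, denoted $\pi^*$. A function is \emph{semistatic} if it has the form
\begin{align}\label{eq:semi}
\phi(x,y)=f(x)+g(y)-h(x)\cdot(y-x)
\end{align}
with Borel functions $f,g:\R^d\to\R$ and $h:\R^d\to\R^d$. Thus $\pi\in\cM(\mu,\nu)$ is a Gibbs coupling if $d\pi/dP=e^{\phi-c}$ for a semistatic $\phi$, and we then call $(f,g,h)$ its potentials. For any real Borel function $u$ on $\R^d\times\R^d$, let
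\[
\tau(u):=\limsup_{r\to\infty}r\,P(u>r)^{1/2}.
\]
Note that $u^+\in L^2(P)$ implies $\tau(u)=0$, and that $\tau(u)<\infty$ implies $u^+\in L^p(P)$ for all $p<2$. For $d=1$, we also consider the endpoint condition of \cite[Assumption~2.3]{NW},
\begin{align}\label{eq:E}\tag{E}
\nu((-\infty,s_-])>0\quad\text{and}\quad\nu([s_+,\infty))>0,
\end{align}
where $s_-$ and $s_+$ are the infimum and supremum of the support of $\mu$. It is assumed only where stated.

\begin{theorem}[Verification on the line]\label{thm:verif}
Let $d=1$ and $V<\infty$, and let $\pi$ be a Gibbs coupling.
\begin{enumerate}[(i)]
\item We have
\[
J(\pi)+H(\pi^*|\pi)\le V+4\tau(c).
\]
In particular, $\pi=\pi^*$ if $\tau(c)=0$, and hence if $c\in L^2(P)$.
\item If \eqref{eq:E} holds and $c\in L^1(P)$, then the potentials of $\pi$ satisfy $f\in L^1(\mu)$ and $g\in L^1(\nu)$, and $\pi=\pi^*$.
\end{enumerate}
\end{theorem}

For $c=0$, this shows that the verification statement in \cite[Theorem~2.4]{NW} requires neither integrability nor \eqref{eq:E}. The next result shows that both exponents in Theorem~\ref{thm:verif} are optimal, as is the linear dependence on $\tau(c)$.

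\begin{theorem}[Lower bound on the line]\label{thm:line}
Let $d=1$.
\begin{enumerate}[(i)]
\item For every $\tau_0\in(0,\infty)$, there are compactly supported $\mu,\nu$, a cost $c$ with $\tau(c)=\tau_0$ and a Gibbs coupling $\pi$ such that
\[
V+\frac{\tau(c)}{12}\le J(\pi)<\infty .
\]
\item There are compactly supported $\mu,\nu$ satisfying \eqref{eq:E}, a cost $c$ with $P(c>r)=O(1/r)$ and a Gibbs coupling $\pi$ such that $V<J(\pi)<\infty$.
\end{enumerate}
In both cases, $\pi^*$ is a second Gibbs coupling.
\end{theorem}

In the plane, the optimality gap admits no finite bound, even one depending on the marginals.

\begin{theorem}[Unbounded gap in the plane]\label{thm:plane}
Let $d=2$ and $c=0$. There are compactly supported $\mu,\nu$ with $V<\infty$ and the following properties.
\begin{enumerate}[(i)]
\item The optimizer $\pi^*$ is a Gibbs coupling with potentials satisfying $f\in L^1(\mu)$, $g\in L^1(\nu)$ and $h(x)\cdot(y-x)\in L^1(\pi)$ for all $\pi\in\cM(\mu,\nu)$ with $H(\pi|P)<\infty$.
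\item For every sufficiently large $r\in\R$, there is a Gibbs coupling $\pi\in\cM(\mu,\nu)$ with $H(\pi|P)=r$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:verif} follows from an inequality that does not involve entropy. In financial terms, it bounds the difference between the prices that two calibrated models assign to one semistatic portfolio.

\begin{theorem}[Expectations of semistatic functions]\label{thm:price}
Let $d=1$, let $\phi$ be as in \eqref{eq:semi}, and let $\pi,\pi'\in\cM(\mu,\nu)$ satisfy $\phi^-\in L^1(\pi)$ and $\phi^+\in L^1(\pi')$.
\begin{enumerate}[(i)]
\item If $\tau(\phi)<\infty$, then $\int\phi\,d\pi\le\int\phi\,d\pi'+4\tau(\phi)$. In particular, both integrals are finite.
\item If \eqref{eq:E} holds and $\phi^+\in L^1(P)$, then $f\in L^1(\mu)$, $g\in L^1(\nu)$, and both integrals equal $\int f\,d\mu+\int g\,d\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}
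Part (i) can be applied to $\phi(x,y)-a(x)-b(y)$ for any $a\in L^1(\mu)$ and $b\in L^1(\nu)$. Consequently, the proof of Theorem~\ref{thm:verif}(i) also gives that statement with $\tau(c(x,y)-a(x)-b(y))$ in place of $\tau(c)$. This covers all costs bounded by a sum of integrable functions, such as $|y-x|$.
\end{remark}

\section{Proofs}\label{se:proofs}

Up to a constant, $J$ is the entropy relative to the probability measure proportional to $e^{-c}P$, and $\cM(\mu,\nu)$ is convex and closed in total variation. If $V<\infty$, Csisz\'ar's results \cite[Theorems~2.1 and~2.2]{Csiszar} therefore yield the unique minimizer $\pi^*$ and the inequality
\begin{align}\label{eq:pyth}
J(\pi)\ge V+H(\pi|\pi^*),\qquad\pi\in\cM(\mu,\nu).
\end{align}
In particular, $\pi\ll\pi^*$ whenever $J(\pi)<\infty$.

\begin{remark}[Proof idea]
Write a semistatic function as
\begin{align}\label{eq:LG}
\phi(x,y)=L_x(y)-G(y),\qquad L_x(y):=f(x)-h(x)\cdot(y-x),\quad G:=-g.
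\end{align}
Suppose that $d=1$, that $G$ is convex and that $L_x$ is its tangent at $x$. One can then continue $G$ by its tangents outside a compact interval, which makes $G$ integrable, and pass to the limit. In general, $G$ has no tangents. At a cut point $z$ we use instead the affine function that is highest at $z$ among those exceeding $G$ by at most $\theta$ in $L^1(\nu)$. A weak-$L^2$ bound on $\phi^+$ implies that $L_x(z)$ exceeds this height by at most $\theta$ in $L^1(\mu)$. Two errors at each of two cut points give the constant $4$.

For the examples, we perturb a coupling along an infinite telescoping sum of finite moves. Each move beyond the first leaves the integral of $\phi$ unchanged, so the gain made in the first move is never paid back.
\end{remark}

We begin with Theorem~\ref{thm:price}, using the notation \eqref{eq:LG}. The case where $\nu$ is a Dirac measure is trivial and we exclude it. Let $t_-<t_+$ be the infimum and supremum of the support of $\nu$. Let $D$ be the union of $(t_-,t_+)$ with those endpoints that are atoms of $\nu$, so that $\nu(D)=1$.

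\begin{lemma}\label{lem:local}
Let $\phi^+\in L^1(P)$ and $\phi^-\in L^1(\pi)$ for some $\pi\in\cM(\mu,\nu)$. Then $G^-\in L^1(\nu)$. Moreover, $f\1_K\in L^1(\mu)$ and $G\1_K\in L^1(\nu)$ for every compact interval $K\subseteq D$.
\end{lemma}

\begin{proof}
The function $\gamma(x):=\int\phi^+(x,y)\,\nu(dy)$ is $\mu$-integrable. Choose $x_0$ with $\gamma(x_0)<\infty$. Then $G\ge L_{x_0}-\phi^+(x_0,\cdot)$ shows $G^-\in L^1(\nu)$. Integrating $L_x\ge-G^--\phi^-(x,\cdot)$ under $\pi_x$ and using $\int L_x\,d\pi_x=f(x)$, we obtain $f^-\in L^1(\mu)$.

As $K\subseteq D$, there are bounded Borel sets $C_-\subseteq(-\infty,\min K]$ and $C_+\subseteq[\max K,\infty)$ of positive $\nu$-measure on which $G$ is bounded. Let $y_\pm$ be the barycenter of $\nu|_{C_\pm}$. Averaging $L_x\le G+\phi^+(x,\cdot)$ over $C_\pm$ gives $L_x(y_\pm)\le C(1+\gamma(x))$ for a constant $C$. Since $L_x$ is affine, the same bound holds on $[y_-,y_+]\supseteq K$. Hence $f\le C(1+\gamma)$ on $K$. Moreover,
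\[
G^+(y)\1_K(y)\le C(1+\gamma(x))+\phi^-(x,y),
\]
and the right side is $\pi$-integrable.
\end{proof}

The next lemma provides the substitute for tangents. It is the source of the exponent $2$.

\begin{lemma}\label{lem:lines}
In the setting of Lemma~\ref{lem:local}, let $\theta>0$ satisfy $P(\phi>r)\le\theta^2/r^2$ for all $r>0$. For $z\in(t_-,t_+)$, there is an affine function $T_z$ maximizing $T(z)$ among all affine $T$ with
\[
N(T):=\int(T-G)^+\,d\nu\le\theta.
\]
It satisfies
\begin{align}\label{eq:lines}
\int\big(L_x(z)-T_z(z)\big)^+\,\mu(dx)\le\theta .
\end{align}
\end{lemma}

\begin{proof}
As $G^-\in L^1(\nu)$, the convex function $N$ is finite, hence continuous, on the two-dimensional space of affine functions. Moreover, $N(-n)<\theta$ for a large constant $n$. Choose $C_\pm$ as in the preceding proof with $y_-<z<y_+$. The constraint $N(T)\le\theta$ bounds $T(y_-)$ and $T(y_+)$ from above. Therefore $\{T:N(T)\le\theta,\ T(z)\ge-n\}$ is nonempty and compact, and a maximizer $T=T_z$ exists.

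The subgradients of $N$ at $T$ are the functionals $U\mapsto\int Uw\,d\nu$ with $\1_{\{T>G\}}\le w\le\1_{\{T\ge G\}}$. Indeed, these form a compact convex set whose support function is the directional derivative of $N$ at $T$. Since Slater's condition holds, the Kuhn--Tucker theorem shows that $U\mapsto U(z)$ is a nonnegative multiple of such a functional. The multiplier cannot vanish, so $N(T)=\theta$. With $m:=\int w\,d\nu>0$, we thus have
\[
\int Uw\,d\nu=m\,U(z)\quad\text{for all affine }U,\qquad\int(T-G)w\,d\nu=\theta .
\]
Taking $U=L_x-T$ gives
\begin{align}\label{eq:foc}
m\big(L_x(z)-T(z)\big)=\int\phi(x,y)w(y)\,\nu(dy)-\theta.
\end{align}
Let $A:=\{x:L_x(z)>T(z)\}$ and $\alpha:=\mu(A)$. As $0\le w\le1$, the layer-cake formula yields
\[
\int\phi^+(x,y)\1_A(x)w(y)\,dP\le\int_0^\infty\min\Big(\alpha m,\frac{\theta^2}{r^2}\Big)\,dr=2\theta\sqrt{\alpha m}.
\]
Integrating \eqref{eq:foc} over $A$, we see that the left side of \eqref{eq:lines} is at most $\theta(2\sqrt{\alpha/m}-\alpha/m)\le\theta$.
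\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We first show (ii). Condition \eqref{eq:E} implies that $[s_-,s_+]$ is a compact subset of $D$, so $f\in L^1(\mu)$ by Lemma~\ref{lem:local}. We have $G^-\in L^1(\nu)$ and $\int G\,d\pi_x\le f(x)+\int\phi^-(x,\cdot)\,d\pi_x$, so that $G\in L^1(\nu)$. The claim follows by integrating $\phi$ first in $y$ and then in $x$.

For (i), fix $\theta>\tau(\phi)$. After subtracting a large constant from $\phi$, we have $P(\phi>r)\le\theta^2/r^2$ for all $r>0$. In particular, $\phi^+\in L^1(P)$ and both lemmas apply.

\emph{Step 1: Interpolation.} Any element of $\cM(\mu,\nu)$ is the law of $(X,Y)=(M_0,M_1)$ for a continuous martingale $(M_u)_{u\in[0,1]}$. For instance, take a Brownian motion $W$ independent of $X\sim\mu$, realize $Y$ as a function of $(X,W_1)$, and let $M_u=\E[Y|X,(W_v)_{v\le u}]$. The martingale stays between $t_-$ and $t_+$ and is absorbed if it reaches one of them. Hence its range is a.s.\ a compact subset of $D$; in particular, $\mu(D)=1$. We write $\E$ and $\E'$ for the expectations corresponding to $\pi$ and $\pi'$.

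\emph{Step 2: Cutting.} Choose $a<b$ in $(t_-,t_+)$, except that we put $a=-\infty$ if $t_-\in D$ and $b=\infty$ if $t_+\in D$. Let $K:=(a,b)$ and let $\Sigma:=\{a,b\}\cap\R$ be the set of cut points. Write $O_a:=(-\infty,a]$ and $O_b:=[b,\infty)$. If there are two cut points, maximality gives $T_a(a)\ge T_b(a)$ and $T_b(b)\ge T_a(b)$. Therefore
\begin{align}\label{eq:order}
T_z\ge T_{z'}\quad\text{on }O_z,\qquad z,z'\in\Sigma.
\end{align}
Define $\tilde\phi(x,y):=\tilde L_x(y)-\tilde G(y)$, where
\[
\tilde L_x:=\begin{cases}L_x,&x\in K,\\T_z,&x\in O_z,\ z\in\Sigma,\end{cases}
\qquad
\tilde G(y):=\begin{cases}G(y),&y\in K,\\T_z(y),&y\in O_z,\ z\in\Sigma.\end{cases}
\]
As $K\cap D$ lies in a compact subinterval of $D$, Lemma~\ref{lem:local} shows that both integrals in
\[
v:=\int\tilde L_x(x)\,\mu(dx)-\int\tilde G\,d\nu
\]
converge absolutely. Under either coupling, the conditional mean of $\tilde\phi(X,Y)$ given $X$ is thus integrable with expectation $v$. By Lemma~\ref{lem:lines}, the error terms
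\[
e_1(x):=\sum_{z\in\Sigma}\big(L_x(z)-T_z(z)\big)^+,\qquad e_2(y):=\sum_{z\in\Sigma}\big(T_z(y)-G(y)\big)^+
\]
satisfy $\int e_1\,d\mu+\int e_2\,d\nu\le4\theta$.

\emph{Step 3: Comparison.} Let $B$ be the event that $M$ stays in $K$. Let $A$ be the event that $M$ visits $\Sigma$, and on $A$, let $\zeta$ be the first point of $\Sigma$ visited. Put $\Delta:=\1_A\,(L_X-T_\zeta)(Y)$. Optional stopping at the time of that visit, conditionally on $X$, gives
\begin{align}\label{eq:stop}
\E[\Delta|X]=\E[\1_A(L_X-T_\zeta)(\zeta)|X]\le e_1(X),
\end{align}
and likewise for $\E'$.

We evaluate $\phi$ and $\tilde\phi$ at $(X,Y)$. On $B$ we have $\tilde\phi=\phi$. Outside $A\cup B$, the points $X$ and $Y$ lie in the same half-line $O_z$, and $\tilde\phi=0$. On $A\cap\{X\notin K\}$, continuity of $M$ implies $X\in O_\zeta$ and hence $\tilde L_X=T_\zeta$. Finally, \eqref{eq:order} and the definition of $e_2$ yield
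\[
T_z-e_2\1_K\le\tilde G\le G+e_2\1_{K^c},\qquad z\in\Sigma.
\]
Together, these observations show
\[
\phi\1_{A\cup B}-\1_{K^c}(X)\Delta-(e_2\1_{K^c})(Y)\;\le\;\tilde\phi\;\le\;\phi\1_B+\1_K(X)\Delta+(e_2\1_K)(Y).
\]
We use the left inequality under $\E$ and the right one under $\E'$. Conditioning on $X$, applying \eqref{eq:stop} and then integrating, we obtain
\[
\E[\phi\1_{A\cup B}]-\int_{K^c}e_1\,d\mu-\int_{K^c}e_2\,d\nu\;\le\; v\;\le\;\E'[\phi\1_B]+\int_Ke_1\,d\mu+\int_Ke_2\,d\nu .
\]
Hence $\E[\phi\1_{A\cup B}]\le\E'[\phi\1_B]+4\theta$. Now let the cut points tend to the respective endpoints $t_\pm$. By Step~1, $\1_B\to1$ a.s.\ for both couplings. As $\phi^-\in L^1(\pi)$ and $\phi^+\in L^1(\pi')$, Fatou's lemma gives $\int\phi\,d\pi\le\int\phi\,d\pi'+4\theta$. It remains to let $\theta\downarrow\tau(\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verif}]
We have $\phi=c+\xi$ $P$-a.s., where $\xi:=\log(d\pi/dP)$ satisfies $P(\xi>r)\le e^{-r}$. Thus $P(\phi>r)\le P(c>r-\sqrt r)+e^{-\sqrt r}$, which gives $\tau(\phi)\le\tau(c)$. Similarly, $c\in L^1(P)$ implies $\phi^+\in L^1(P)$.

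The negative part of a log-density is integrable under the measure it defines. Hence $\phi^-\le\xi^-\in L^1(\pi)$ and $\int\phi\,d\pi=J(\pi)$. For the same reason, the identity
\[
\phi=\Big(c+\log\frac{d\pi^*}{dP}\Big)-\log\frac{d\pi^*}{d\pi}\qquad\pi^*\text{-a.s.}
\]
shows that $\phi^+\in L^1(\pi^*)$ and $\int\phi\,d\pi^*=V-H(\pi^*|\pi)$. Both claims now follow from Theorem~\ref{thm:price} with $\pi'=\pi^*$; note that (i) is trivial if $\tau(c)=\infty$.
\end{proof}

We turn to the examples. From here on, $\mu$ and $\nu$ are purely atomic, with bounded sets of atoms $\cX$ and $\cY$, and we identify measures with their mass functions. Functions need only be specified on the atoms. The \emph{rows} of a finite signed measure $\sigma$ on $\cX\times\cY$ are the measures $\sigma(x,\cdot)$. We call $\sigma$ \emph{balanced} if its second marginal vanishes and each row annihilates all affine functions. Adding a balanced measure to an element of $\cM(\mu,\nu)$ gives another one, provided that the sum is nonnegative. The following fact is standard.

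\begin{lemma}\label{lem:discrete}
If $V<\infty$ and $\pi^*$ charges every point of $\cX\times\cY$, then $\pi^*$ is a Gibbs coupling.
\end{lemma}

\begin{proof}
Let $\phi:=c+\log(d\pi^*/dP)$. If $\sigma$ is balanced and finitely supported, differentiating $J(\pi^*+\eps\sigma)$ at $\eps=0$ gives $\int\phi\,d\sigma=0$. On the space of finitely supported signed measures, the functional $\sigma\mapsto\int\phi\,d\sigma$ thus vanishes on the kernel of the linear map sending $\sigma$ to its two marginals and the family $(\sum_y(y-x)\sigma(x,y))_{x\in\cX}$. Hence it is the composition of that map with a linear functional on the finitely supported families. Evaluating at Dirac measures gives \eqref{eq:semi}.
\end{proof}

Both constructions use distinct points $p_n,q_n$, $n\ge0$, with $3q_n=2p_n+p_{n+1}$. This relation means that
\[
S_n:=2^{-n}\big(2\delta_{p_n}+\delta_{p_{n+1}}-3\delta_{q_n}\big)
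\]
annihilates affine functions. The point $p_n$ cancels in the difference
\begin{align}\label{eq:diff}
S_n-S_{n-1}=2^{-n}\big(\delta_{p_{n+1}}-3\delta_{q_n}+6\delta_{q_{n-1}}-4\delta_{p_{n-1}}\big).
\end{align}
Given distinct points $x_n$, we define
\begin{align}\label{eq:sigma}
\sigma^m:=\delta_{x_m}\otimes S_m+\sum_{n>m}\delta_{x_n}\otimes(S_n-S_{n-1}).
\end{align}
Its second marginal is $\lim_nS_n=0$, so $\sigma^m$ is balanced.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
\emph{Step 1: The semistatic function.} For $n\ge0$, let
\begin{align}\label{eq:psiline}
\begin{gathered}
p_n:=6\cdot2^{-n},\qquad q_n:=5\cdot2^{-n},\qquad G(p_n):=6\cdot2^n,\qquad G(q_n):=10\cdot2^n,\\
\psi_n(y):=G(y)-15\cdot2^n+4^ny,
\end{gathered}
\end{align}
and let $\cY:=\{p_j,q_j:j\ge0\}$. With $r=2^{j-n}$,
\[
\psi_n(p_j)=3\cdot2^n\,\frac{(2r-1)(r-2)}{r},\qquad\psi_n(q_j)=5\cdot2^n\,\frac{(2r-1)(r-1)}{r}.
\]
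Thus $\psi_n$ vanishes on $F_n:=\{p_{n-1},q_{n-1},q_n,p_{n+1}\}$, where $F_0:=\{q_0,p_1\}$, and $\psi_n(p_n)=-3\cdot2^n$. At every other point $y\in\{p_j,q_j\}$, the formulas give $\psi_n(y)\ge2^{n+|j-n|}$.

\emph{Step 2: The Gibbs coupling.} Fix parameters $\beta\ge48$ and $w_0\ge1$, and let $w_n:=2^{-n}$ for $n\ge1$. Define measures $\omega_n$ on $\cY$ by
\[
\omega_n(y):=e^{-\beta\psi_n(y)-c_n(y)},\qquad c_n(y):=\beta(3\cdot2^n+n)\1_{\{y=p_n\}}.
\]
Then $\omega_n=1$ on $F_n$ and $\omega_n(p_n)=e^{-\beta n}$. The remaining points satisfy
\begin{align}\label{eq:rest}
\sum_{y\notin F_n\cup\{p_n\}}(1+2^ny)\,\omega_n(y)\le14\sum_{k\in\mathbb Z}2^{|k|}e^{-\beta2^{n+|k|}}\le15e^{-\beta2^n}.
\end{align}
Let $x_n$ be the barycenter of $\omega_n$. By \eqref{eq:rest}, we have $|x_0-14/3|<0.01$ and $|2^nx_n-15/2|<0.01$ for $n\ge1$. Hence $x_n$ decreases strictly to $0$. Set
\[
\pi(x_n,y):=\frac{w_n\omega_n(y)}{Z},\qquad c(x_n,y):=c_n(y),
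\]
where $Z$ is the normalizing constant, and let $\mu,\nu$ be the marginals of $\pi$. Then $\pi$ is a Gibbs coupling with
\begin{align}\label{eq:philine}
\phi(x_n,y)=-\beta\psi_n(y)+\log\frac{w_n}{Z\mu(x_n)}-\log\nu(y).
\end{align}
Using \eqref{eq:rest} and $n+|j-n|\ge j$, we find the asymptotics
\[
Z\mu(x_n)\sim4\cdot2^{-n},\qquad Z\nu(p_j)\sim\tfrac52\cdot2^{-j},\qquad Z\nu(q_j)\sim\tfrac32\cdot2^{-j}.
\]
In particular, the two logarithms in \eqref{eq:philine} are integrable, and $H(\pi|P)\le-\sum_n\mu(x_n)\log\mu(x_n)<\infty$. As $\sum_nw_ne^{-\beta n}c_n(p_n)<\infty$, we have $J(\pi)<\infty$. Furthermore, $P(c\ge c_n(p_n))\sim\frac{40}{3}4^{-n}Z^{-2}$, so that
\[
\tau(c)=\sqrt{120}\,\frac{\beta}{Z}.
\]
For $w_0=1$ we have $Z\le8$ and hence $\tau(c)>\beta$, while $Z$ increases continuously to infinity with $w_0$. Taking $\beta\ge\max(48,\tau_0)$, we can therefore arrange $\tau(c)=\tau_0$.

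\emph{Step 3: A better coupling.} The measure $\sigma^0$ of \eqref{eq:sigma} has total variation $20$ and satisfies $|\sigma^0|\le6Z\pi$. Hence
\[
\pi':=\pi-\frac{\sigma^0}{6Z}\in\cM(\mu,\nu),\qquad
H(\pi'|\pi)\le\int\Big(\frac{d\pi'}{d\pi}-1\Big)^2d\pi\le\int\Big|\frac{d\pi'}{d\pi}-1\Big|\,d\pi=\frac{20}{6Z}.
\]
The logarithms in \eqref{eq:philine} integrate to zero under $\sigma^0$, whose marginals vanish. By \eqref{eq:diff}, the only atom $(x_n,y)$ of $\sigma^0$ with $y\notin F_n$ is $(x_0,p_0)$. Thus $\int\phi\,d\sigma^0=-2\beta\psi_0(p_0)=6\beta$, and
\[
V\le J(\pi')=\int\phi\,d\pi'+H(\pi'|\pi)\le J(\pi)-\frac{\beta-4}{Z}.
\]
Since $\beta-4\ge11\beta/12$ and $\sqrt{120}<11$, this proves (i).

\emph{Step 4: The endpoint condition.} For (ii), repeat the construction after adding the point $0$ to $\cY$, with $G(0):=0$ and $c_n(0):=16\beta2^n$. Then $\omega_n(0)=e^{-\beta2^n}$, so the last constant in \eqref{eq:rest} becomes $16$. The bounds on $x_n$, the asymptotics of the masses, the finiteness of $J(\pi)$ and the inequality $V\le J(\pi)-(\beta-4)/Z$ follow as before. Now $s_-=0$ is an atom of $\nu$ and $s_+=x_0<p_0$, so \eqref{eq:E} holds. As $c_n\le16\beta2^n$, we have $P(c>r)=O(1/r)$.

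In both cases $P\sim\pi\ll\pi^*$ by \eqref{eq:pyth}, so $\pi^*$ is a Gibbs coupling by Lemma~\ref{lem:discrete}.
\end{proof}

In the preceding construction, the cost serves to offset the negative values of $\psi_n$. In the plane, the same chain can be arranged so that no negative values occur. We write $y=(y_1,y_2)$ and define
\[
\Lambda y:=\tfrac12(y_2,y_1),\qquad p_n:=\Lambda^n(4,2),\qquad q_n:=\Lambda^n(3,2),\qquad n\ge0.
\]
These points are distinct and $3q_n=2p_n+p_{n+1}$. For $n\ge1$, we now let
\[
F_n:=\{p_{n-1},q_{n-1},q_n,p_{n+1},q_{n+1}\},\qquad x_n:=\frac15\sum_{y\in F_n}y=\Lambda^{n-1}\big(\tfrac{39}{20},\tfrac{13}{10}\big).
\]
To make the entropy large, we add the points
\[
z_k:=\big(\tfrac32+2^{-k-3},\tfrac74\big),\qquad k\ge1,
\]
which lie in the interior of the triangle with vertices $q_0=(3,2)$, $p_1=(1,2)$ and $q_1=(1,\frac32)$. Let $\cX$ consist of all $x_n$ and $z_k$, and let $\cY$ consist of all $p_n$, $q_n$ and $z_k$.

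\begin{lemma}\label{lem:psi}
There is a function $G:\cY\to\R$, bounded on $\{z_k:k\ge1\}$ and with $G(p_j)=G(q_j)=2^{j+1}$, and a function $\psi:\cX\times\cY\to[0,\infty)$ such that $\psi(x,\cdot)-G$ is affine for each $x$, and
\[
\{\psi=0\}=\{(x_n,y):n\ge1,\ y\in F_n\}\cup\{(z_k,z_k):k\ge1\},\qquad\psi(x_n,p_n)=2^n .
\]
\end{lemma}

\begin{proof}
For $n\in\mathbb Z$, let $L_n(y):=5\cdot2^n-4^ny_1$ if $n$ is even and $L_n(y):=5\cdot2^n-4^ny_2$ if $n$ is odd. Then $L_{n+1}\circ\Lambda=2L_n$. With $r=2^{n-j}$, it follows that
\[
2^{-j}(G-L_n)(y)=\begin{cases}(2r-1)(r-2),&y\in\{p_j,q_j\},\ n-j\text{ odd},\\(r-1)(3r-2),&y=q_j,\ n-j\text{ even},\\4r^2-5r+2,&y=p_j,\ n-j\text{ even}.\end{cases}
\]
All these values are nonnegative. For $n\ge1$ they vanish precisely on $F_n$, and $(G-L_n)(p_n)=2^n$.

Consider the convex function $Q(y):=L_0(y)-\frac14+\frac1{100}(y_1-\frac32)^2$. At all points $p_j,q_j$ we have $0\le y_1\le4$ and thus $Q<L_0\le G$. Set $G(z_k):=Q(z_k)$. Then $G(z_k)>3$, whereas $L_1(z_k)=3$ and $L_n(z_k)<0$ for $n\ge2$. Let $\ell_k$ be the tangent plane of $Q$ at $z_k$, so that $\ell_k\le Q$, with strict inequality at $z_j$ for $j\ne k$. The claims hold for $\psi(x_n,\cdot):=G-L_n$ and $\psi(z_k,\cdot):=G-\ell_k$.
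\end{proof}

Fix $\eta_k>0$ with $\sum_k\eta_k=1/8$ and $\sum_k\eta_k\log(1/\eta_k)=\infty$. We define $\mu,\nu$ as the marginals of the martingale coupling
\[
\bar\pi:=\frac1Z\Big(\sum_{n\ge1}\big(\tfrac34\big)^n\sum_{y\in F_n}\delta_{(x_n,y)}+\sum_{k\ge1}\eta_k\delta_{(z_k,z_k)}\Big),
\]
where $Z$ is the normalizing constant. This coupling has infinite entropy, because it leaves each $z_k$ in place. The next lemma supplies competitors of finite entropy. Let $\gamma_k$ be the probability measure on $\{q_0,p_1,q_1\}$ with mean $z_k$; it charges all three points. The measure
\[
\rho_k:=(\delta_{z_k}-\delta_{x_1})\otimes(\gamma_k-\delta_{z_k})
\]
is balanced.

\begin{lemma}\label{lem:comp}
Let $\eps_m\in[0,1/8]$ for $m\ge1$, and let $k_0\ge1$ satisfy $\sum_{k\ge k_0}\eta_k\le\eps_1$. Then
\[
\pi:=\bar\pi+\frac1Z\Big(\sum_{m\ge1}\eps_m\sigma^m+\sum_{k\ge k_0}\eta_k\rho_k\Big)
\]
belongs to $\cM(\mu,\nu)$ and satisfies
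\[
H(\pi|P)<\infty,\qquad\int\psi\,d\pi=\frac2Z\sum_{m\ge1}\eps_m,\qquad\pi(x_n,y)\ge\frac{(3/4)^n}{3Z}\quad\text{for }y\in F_n.
\]
Moreover, $\pi(x_n,p_n)>0$ if $\eps_n>0$. For $k\ge k_0$, we have $\pi_{z_k}=\gamma_k$ and $\pi(x_1,z_k)=\nu(z_k)$.
\end{lemma}

\begin{proof}
By \eqref{eq:diff} and \eqref{eq:sigma}, row $x_n$ of $\sum_m\eps_m\sigma^m$ has the entry $2^{1-n}\eps_n$ at $p_n$ and is otherwise supported on $F_n$. There its entries are bounded in modulus by $\frac n2 2^{-n}\le\frac12(3/4)^n$. The second sum replaces $\delta_{z_k}$ by $\gamma_k$ in row $z_k$ and adds the mass $\eta_k$ at $(x_1,z_k)$. It removes less than $\eps_1$ from each of $(x_1,q_0)$, $(x_1,p_1)$ and $(x_1,q_1)$. This gives $\pi\ge0$ and the claims about its entries. Both series converge in total variation and are balanced, so $\pi\in\cM(\mu,\nu)$.

We have $d\pi/dP\le1/\max(\mu(x),\nu(y))$. In the rows $z_k$, the density is therefore uniformly bounded, as all but finitely many of them are supported on $\{q_0,p_1,q_1\}$. Since $-\sum_n\mu(x_n)\log\mu(x_n)<\infty$, the entropy is finite.

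Finally, $\psi$ vanishes $\bar\pi$-a.s., and it vanishes at all atoms of $\sigma^m$ except $(x_m,p_m)$, so that $\int\psi\,d\sigma^m=2$. It is uniformly bounded on the supports of the $\rho_k$, and $\int\psi\,d\rho_k=0$ because $\psi(z_k,\cdot)-\psi(x_1,\cdot)$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $\pi'$ and $\pi''$ be the couplings of Lemma~\ref{lem:comp} for $k_0=1$, with $\eps_m=2^{-m-2}$ and $\eps_m\equiv1/8$, respectively. Both have finite entropy, and
\begin{align}\label{eq:two}
\int\psi\,d\pi'<\infty,\qquad\int\psi\,d\pi''=\infty .
\end{align}
For $\beta\ge0$, let $J_\beta$, $V(\beta)<\infty$ and $\pi^\beta$ be the objective, the value and the optimizer for the auxiliary cost $\beta\psi$. Thus $\pi^*=\pi^0$.

\emph{Step 1: Each $\pi^\beta$ is a Gibbs coupling for $c=0$.} We use a familiar exchange argument; cf.\ \cite[Lemma~2.5]{BHP}. Suppose that two distinct rows $x,x'$ of $\pi^\beta$ charge a common triple of affinely independent points, and that $\pi^\beta(x,y)>0$ for a further point $y$. Let $\gamma$ be the signed measure on the triple with mass $1$ and mean $y$. For small $\eps>0$,
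\[
\pi^\beta+\eps(\delta_{x'}-\delta_x)\otimes(\delta_y-\gamma)
\]
is a martingale coupling with finite $J_\beta$. By \eqref{eq:pyth}, $\pi^\beta(x',y)>0$. Hence the two rows have the same atoms.

We also have $\pi'\ll\pi^\beta$ by \eqref{eq:pyth}. Thus row $x_n$ of $\pi^\beta$ charges every point of $F_n\cup\{p_n\}$. The rows $x_n$ and $x_{n+1}$ then share the affinely independent triple $\{q_n,p_{n+1},q_{n+1}\}$, and the rows $z_k$ and $x_1$ share $\{q_0,p_1,q_1\}$. So all rows have the same set of atoms, which must be $\cY$. By Lemma~\ref{lem:discrete}, $\beta\psi+\log(d\pi^\beta/dP)$ is semistatic. As $\psi$ is semistatic, so is $\log(d\pi^\beta/dP)$.

\emph{Step 2: Proof of (ii).} Apply Lemma~\ref{lem:comp} with $\eps_1>0$ small, $\eps_m=0$ for $m\ge2$ and $k_0$ large. This gives
\[
\limsup_{\beta\to\infty}\int\psi\,d\pi^\beta\le\limsup_{\beta\to\infty}\frac{V(\beta)}{\beta}\le\frac{2\eps_1}{Z},
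\]
and hence $\int\psi\,d\pi^\beta\to0$. As the marginals are purely atomic, $\cM(\mu,\nu)$ is compact in total variation. Any cluster point of $\pi^\beta$ for $\beta\to\infty$ is concentrated on $\{\psi=0\}$. It therefore gives $(z_k,z_k)$ the mass $\mu(z_k)=\nu(z_k)=\eta_k/Z$, and has infinite entropy by the choice of $(\eta_k)$. Lower semicontinuity yields $H(\pi^\beta|P)\to\infty$.

It remains to see that $\beta\mapsto H(\pi^\beta|P)$ is continuous on $(0,\infty)$. The function $V(\cdot)$ is concave and finite, hence continuous there. Let $\beta_i\to\beta>0$. The integrals $\int\psi\,d\pi^{\beta_i}\le V(\beta_i)/\beta_i$ are bounded, so $J_\beta(\pi^{\beta_i})\to V(\beta)$. By \eqref{eq:pyth} and Pinsker's inequality, $\pi^{\beta_i}\to\pi^\beta$ in total variation. The two terms of $J_\beta$ are lower semicontinuous and their sum converges to its value at $\pi^\beta$, so the same holds for each term.

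\emph{Step 3: The potential $g$ of $\pi^*$ is a multiple of $G$ up to an integrable function.} Write $\phi:=\log(d\pi^*/dP)$ in the form \eqref{eq:semi}. If $\pi\in\cM(\mu,\nu)$ has finite entropy, then $H(\pi|\pi^*)<\infty$ by \eqref{eq:pyth}, and hence
\begin{align}\label{eq:phiint}
\phi=\log\frac{d\pi}{dP}-\log\frac{d\pi}{d\pi^*}\in L^1(\pi).
\end{align}
Let $\cS$ be the space of real sequences with $\sum_n(3/4)^n|a_n|<\infty$. By \eqref{eq:phiint} for $\pi'$ and Lemma~\ref{lem:comp}, the sequence $\max_{y\in F_n}|\phi(x_n,y)|$ belongs to $\cS$. The two signed measures
\[
4(\delta_{p_{n+1}}-\delta_{q_{n+1}})-(\delta_{p_{n-1}}-\delta_{q_{n-1}})\qquad\text{and}\qquad2^n(S_n-S_{n-1})
\]
are supported on $F_n$ and annihilate affine functions; for the first one, use $\Lambda^2y=y/4$. Integrating $\phi(x_n,\cdot)$ against them and writing $u_n:=g(p_n)$ and $d_n:=g(p_n)-g(q_n)$, we obtain
\begin{align}\label{eq:rec}
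(4d_{n+1}-d_{n-1})_n\in\cS,\qquad(u_{n+1}-3u_n+2u_{n-1}+3d_n-6d_{n-1})_n\in\cS .
\end{align}
Suppose in general that $r_n:=a_{n+1}-\lambda a_n$ defines an element of $\cS$. If $|\lambda|<4/3$, then the formula $a_n=\lambda^na_0+\sum_{m<n}\lambda^{n-m-1}r_m$ shows $(a_n)\in\cS$. If $\lambda=2$, then $a_n=C2^n-\sum_{m\ge n}2^{n-m-1}r_m$ for a constant $C$, and the sum defines an element of $\cS$.

Applying this with $\lambda=1/2$ and $\lambda=-1/2$ to the first relation in \eqref{eq:rec} gives $(d_n)\in\cS$. The second relation, with $\lambda=1$, then gives $(u_{n+1}-2u_n)\in\cS$. Finally, $\lambda=2$ yields $\alpha\in\R$ with $(u_n-\alpha2^{n+1})\in\cS$. As $\nu(p_n)$ and $\nu(q_n)$ are $O((3/4)^n)$, the function $\hat g:=g-\alpha G$ is $\nu$-integrable on $\{p_n,q_n:n\ge0\}$. On $\{z_k:k\ge1\}$, it differs from $\phi(x_1,\cdot)$ by a bounded function. Since $\pi'(x_1,z_k)=\nu(z_k)$, we conclude from \eqref{eq:phiint} that $\hat g\in L^1(\nu)$.

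\emph{Step 4: Proof of (i).} We can write
\[
\phi(x,y)-\alpha\psi(x,y)=\hat f(x)+\hat g(y)-\hat h(x)\cdot(y-x).
\]
The left side is $\pi'$-integrable by \eqref{eq:two} and \eqref{eq:phiint}. Integrating under $\pi'_x$ shows $\hat f\in L^1(\mu)$. Integrating under $\pi''_x$ instead gives
\[
\alpha\int\psi(x,\cdot)\,d\pi''_x=\int\phi(x,\cdot)\,d\pi''_x-\hat f(x)-\int\hat g\,d\pi''_x,
\]
and the right side is $\mu$-integrable. In view of \eqref{eq:two}, this forces $\alpha=0$. Thus $f\in L^1(\mu)$ and $g\in L^1(\nu)$, and the claim about $h$ follows from \eqref{eq:phiint}.
\end{proof}

\section{Closing Remarks}\label{se:closing}

The same threshold appears without entropic regularization. Let $d=1$ and $c\ge0$, and suppose that a semistatic function $\phi\le c$ agrees with $c$ almost surely under some $\pi\in\cM(\mu,\nu)$. Theorem~\ref{thm:price} gives
\[
\int c\,d\pi\le\inf_{\pi'\in\cM(\mu,\nu)}\int c\,d\pi'+4\tau(c),
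\]
so $\pi$ is an optimal martingale transport if $c\in L^2(P)$. In classical transport, the analogous certificate implies optimality of a finite-cost plan for every real-valued Borel cost $c\ge0$; see \cite{BGMS}. Under the martingale constraint it does not.

\begin{example}
Take $p_n,q_n,\psi_n$ from \eqref{eq:psiline}, and let $x_0:=5$ and $x_n:=9\cdot2^{-n}$ for $n\ge1$. The positive and negative parts of row $x_n$ of $\sigma^0$ both have barycenter $x_n$. Hence $\pi:=(\sigma^0)^+/10$ and $\pi':=(\sigma^0)^-/10$ are martingale couplings with the same marginals. The semistatic function $\phi(x_n,y):=-\psi_n(y)$ vanishes at all their atoms except $(x_0,p_0)$, where it equals $3$. Therefore
\[
\int\phi\,d\pi=\frac35,\qquad\int\phi\,d\pi'=0.
\]
The cost $c:=\phi^+$ equals $3\cdot2^n$ at $(x_n,p_n)$ and vanishes at all other atoms of $P$. Since $P(x_n,p_n)=O(4^{-n})$, we have $\tau(c)<\infty$. Thus $c\in L^p(P)$ for all $p<2$, and $\phi\le c$ with equality $\pi$-a.s., but $\pi'$ has strictly smaller cost than $\pi$.
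\end{example}

All our examples have purely atomic marginals and live on infinitely many scales. We have not determined the best constant in \eqref{eq:introbound}, which by Theorems~\ref{thm:verif} and~\ref{thm:line} lies between $1/12$ and $4$.

\begin{thebibliography}{99}

\bibitem{BBBL}
J.~Backhoff, M.~Beiglb\"ock, G.~Bifronte, and A.~Ley.
\newblock Bridging classical and martingale Schr\"odinger bridges.
\newblock arXiv:2604.01299, 2026.

\bibitem{BGMS}
M.~Beiglb\"ock, M.~Goldstern, G.~Maresch, and W.~Schachermayer.
\newblock Optimal and better transport plans.
\newblock {\em J. Funct. Anal.}, 256:1907--1927, 2009.

\bibitem{BHP}
M.~Beiglb\"ock, M.~Hasenbichler, and G.~Pammer.
\newblock Bass martingales need not stretch.
\newblock arXiv:2611.06758, 2026.

\bibitem{BJ}
M.~Beiglb\"ock and N.~Juillet.
\newblock On a problem of optimal transport under marginal martingale constraints.
\newblock {\em Ann. Probab.}, 44:42--106, 2016.

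\bibitem{BNT}
M.~Beiglb\"ock, M.~Nutz, and N.~Touzi.
\newblock Complete duality for martingale optimal transport on the line.
\newblock {\em Ann. Probab.}, 45:3038--3074, 2017.

\bibitem{CMS}
G.~Carlier, H.~Malamut, and M.~Sylvestre.
\newblock Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization.
\newblock arXiv:2511.16211, 2025.

\bibitem{CCRW}
F.~Chen, G.~Conforti, Z.~Ren, and X.~Wang.
\newblock Convergence of Sinkhorn's algorithm for entropic martingale optimal transport problem.
\newblock Preprint, 2024.

\bibitem{CXZ}
H.~Chen, R.~Xu, and X.~Zhang.
\newblock Entropic martingale optimal transport with Wasserstein relaxed marginal constraints.
\newblock arXiv:2611.08743, 2026.

\bibitem{Csiszar}
I.~Csisz\'ar.
\newblock $I$-divergence geometry of probability distributions and minimization problems.
\newblock {\em Ann. Probab.}, 3:146--158, 1975.

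\bibitem{Griessler}
C.~Griessler.
\newblock An extended footnote on finitely minimal martingale measures.
\newblock arXiv:1606.03106, 2016.

\bibitem{HL}
P.~Henry-Labord\`ere.
\newblock From (martingale) Schr\"odinger bridges to a new class of stochastic volatility models.
\newblock Preprint, 2019.

\bibitem{KRW}
A.~Kazeykina, Z.~Ren, and H.~Wang.
\newblock Exponential convergence of Sinkhorn algorithm for entropy martingale optimal transport.
\newblock arXiv:2609.18850, 2026.

\bibitem{Nutz}
M.~Nutz.
\newblock {\em Introduction to Entropic Optimal Transport}.
\newblock Lecture notes, Columbia University, 2021.

\bibitem{NW}
M.~Nutz and J.~Wiesel.
\newblock On the martingale Schr\"odinger bridge between two distributions.
\newblock arXiv:2401.05209, 2024.

\bibitem{NWZ}
M.~Nutz, J.~Wiesel, and L.~Zhao.
\newblock Martingale Schr\"odinger bridges and optimal semistatic portfolios.
\newblock arXiv:2204.12250, 2022.

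\end{thebibliography}

\end{document}
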